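# The Chvátal Rank of the Residual Capacity Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Leung and Magnanti introduced the residual capacity inequalities for the plant location problem with a common capacity $K$. Each inequality depends on a residual demand $r$. For the model with indivisible demand, they derived the inequalities with $r=1$ by one Chvátal rounding and left the case $r>1$ open. We study how many rounds are needed. Let $m=\min\{r,K-r\}$, and consider only inequalities that the LP-relaxation does not already imply.

For unit demands, the Chvátal rank is exactly $K-r$ if $K>125(K-r)$, exactly $r$ if $K\ge 2r^2$, and smaller than $r$ if $K<\lfloor r^2/4\rfloor$. It always lies in $(m/3,\,m]$, both in the standard formulation and in the vertex packing formulation.

For general integer demands and at most $M$ customers, where $M\ge5$ and $m\le 2^M$, the largest possible rank is $\Theta(M\log(1+m/M))$. Two plants suffice for the lower bound. Some residual capacity facets have rank quadratic in the number of variables, which is the largest order possible in the unit cube.

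## 1 Introduction

A family of facets can be added to a formulation directly, or it can be generated by a general cutting plane procedure. The classical procedure is that of Chvátal [1973], which repeatedly combines known inequalities and rounds the righthand side. The number of rounds needed to reach an inequality is its *rank*.

Leung and Magnanti [1986] discovered the residual capacity facets of the capacitated plant location problem. In their Section 4.3, they suggested that these facets might have a simple Chvátal construction. They found a one-step construction for $r=1$ and noted that the analogous step gives a weaker inequality for larger $r$.

We give constructions for every $r$ and show how far they can be shortened. All variables are binary, as Chvátal's procedure requires. For inequalities not implied by the LP-relaxation, the results are as follows.

1. For any integer demands, $m=\min\{r,K-r\}$ rounds suffice. There are two elementary constructions, of lengths $r$ and $K-r$.
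2. For unit demands, the second construction is optimal, to the last round, whenever $K-r<K/125$. The first is optimal when $r\le\sqrt{K/2}$, but it can be shortened once $r$ is slightly larger than $2\sqrt K$. The two constructions are symmetric in the aggregate variables, so this difference comes from the individual customers.
3. For general demands on at most $M$ customers, with $M\ge5$ and $m\le2^M$, the worst-case rank has order $M\log(1+m/M)$. The lower bound persists if we start with all inequalities that are valid for a single plant.
4. For unit demands, more than $m/3$ rounds are needed even in Leung and Magnanti's vertex packing formulation.

Section Two reviews earlier work, and Section Three fixes the notation. Section Four contains the constructions. Section Five proves the exact results for unit demands, and Section Six treats general demands. Section Seven considers the vertex packing formulation. Section Eight lists some open questions. One longer proof is placed in Appendix A.

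## 2 Literature Review

### 2.1 Residual capacity inequalities

Leung and Magnanti [1986] characterized when their inequalities define facets for divisible demand. They observed that the inequalities remain facets for indivisible unit demands. Aardal, Pochet and Wolsey [1995] studied the more general effective capacity and submodular inequalities. Magnanti, Mirchandani and Vachani [1993] used residual capacity inequalities in network design.

These inequalities are now standard examples of mixed integer rounding (Nemhauser and Wolsey [1990]) and of split cuts (Cook, Kannan and Schrijver [1990]). Kolliopoulos and Moysoglou [2013] showed that the integrality gap remains unbounded after the effective capacity inequalities are added. Their result concerns the strength of the inequalities, whereas ours concern their derivation. We know of no earlier determination of the rank for general $r$.

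### 2.2 Bounds on the Chvátal rank

Chvátal, Cook and Hartmann [1989] developed the basic lower bound methods. We use two of them: transferring bounds by integral affine maps, and following a sequence of fractional points through successive rounds.

For polytopes in $[0,1]^\nu$, Eisenbrand and Schulz [2003] bounded the rank of an inequality with integer normal $c$ by $O(\nu^2+\nu\log\|c\|_\infty)$. They used bit scaling, as did Bockmayr, Eisenbrand, Hartmann and Schulz [1999]. Theorem 4 borrows this idea. Its bound has no quadratic term and does not depend on the number of plants.

Rothvoß and Sanità [2017] proved that the convex hull of a suitable knapsack polytope and one fractional point has rank $\Omega(\nu^2)$. Del Pia [2026] proved the matching bound $O(\nu^2)$ for polytopes in the cube. Appendix A follows the method of Rothvoß and Sanità: random weights padded with powers of two, a greedy knapsack solution, and a proof that the relevant cuts have long normals. Section Six carries this method over to a single split cut in the plant location model and obtains the tight dependence on both $M$ and $m$.

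Gocht, Nordström and Yehudayoff [2019] studied a related question in proof complexity. They showed that simulating one coefficient reduction, or saturation, can require a number of roundings exponential in the bit length of the coefficients.

Estimates of this kind do not give exact ranks. For our exact result when $K-r<K/125$, we follow two families of fractional points together, so that no round is lost.

## 3 The Capacitated Plant Location Problem

### 3.1 Terminology

Let $\mathcal M$ be the set of customers and $\mathcal N$ the set of plants. The demands $d_i$ and the capacity $K$ are positive integers. The binary variable $y_j$ opens plant $j$, and the binary variable $x_{ij}$ assigns customer $i$ to it. The LP-relaxation $\mathcal L$ is given by

$$x_{ij}\le y_j\qquad \forall i,j \tag{1}$$
$$\sum_{j}x_{ij}\le1\qquad\forall i \tag{2}$$
$$\sum_i d_ix_{ij}\le Ky_j\qquad\forall j \tag{3}$$
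$$x_{ij}\ge0,\quad 0\le y_j\le1\qquad\forall i,j. \tag{4}$$

We also use the tighter relaxation $\mathcal L^*$. It replaces the constraints (1), (3) and (4) of each plant by the convex hull of their integer solutions.

For a compact convex set $P$, the *Chvátal closure* $P^{(1)}$ is the set of points $p$ that satisfy the cuts

$$a\cdot p\le\Big\lfloor\max_{p'\in P}a\cdot p'\Big\rfloor\qquad\text{for all integer vectors }a.$$

It is a compact convex subset of $P$ containing all integer points of $P$. Put $P^{(0)}=P$ and $P^{(t+1)}=(P^{(t)})^{(1)}$. The *rank* of an inequality over $P$ is the least $t$ for which it holds on $P^{(t)}$. Ranks are over $\mathcal L$ unless we say otherwise.

An affine function or map is *integral* if its coefficients and constant terms are integers. An integral affine function that is positive on $P$ is at least $1$ on $P^{(1)}$.

**Lemma 1 (Chvátal, Cook and Hartmann [1989])** *If $\varphi$ is an integral affine map and $\varphi(Q)\subseteq P$, then $\varphi(Q^{(t)})\subseteq P^{(t)}$ for all $t$.*

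**Proof.** Assume the inclusion for $t$. For integer $a$, the function $a\cdot\varphi$ is integral, and its maximum over $Q^{(t)}$ is at most the maximum of $a$ over $P^{(t)}$. Rounding gives the inclusion for $t+1$. ∎

### 3.2 Trivial and nontrivial inequalities

Let $I\subseteq\mathcal M$ be nonempty and let $J\subseteq\mathcal N$. Write $D=\sum_{i\in I}d_i=qK+r$ with $1\le r\le K$. The residual capacity inequality is

$$\sum_{i\in I}\sum_{j\in J}d_ix_{ij}-r\sum_{j\in J}y_j\le D-r(q+1). \tag{RC}$$

If $q=0$, it follows from (1). If $r=K$ or $|J|\le q$, it follows from (3) and (4). We call $(RC)$ *nontrivial* in the remaining case,

$$q\ge1,\qquad r<K,\qquad |J|\ge q+1.$$

A nontrivial inequality is violated by a point of $\mathcal L$: on $q+1$ plants of $J$, put $y_j=D/(K(q+1))$ and $x_{ij}=1/(q+1)$ for $i\in I$. **From now on $(RC)$ is nontrivial**, and $m=\min\{r,K-r\}$.

Define the integral affine functions

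$$u_i=1-\sum_{j\in J}x_{ij},\qquad U=\sum_{i\in I}d_iu_i,\qquad z=q+1-\sum_{j\in J}y_j.$$

On $\mathcal L$ we have

$$0\le u_i\le1,\qquad U\ge r+K(z-1). \tag{5}$$

The inequality $(RC)$ reads $U\ge rz$. It follows from (5) both when $z\le0$ and when $z\ge1$, so it is a single split cut.

## 4 Chvátal Constructions for the Residual Capacity Inequalities

### 4.1 Why $m$ rounds suffice

In the $(z,U)$ plane, we can rotate the line $U=0$ about the point $(1,0)$. We can also rotate the capacity line about $(1,r)$. Either rotation changes the slope by one in each round.

**Lemma 2** *Let $v$ and $z$ be integral affine functions.*

*(i) Suppose that $v\ge cz$ and $v\ge\rho+L(z-1)$ on $P$, where $c$ is an integer, $\rho$ and $L$ are real, $c<\rho$ and $c+1\le L$. Then $v\ge(c+1)z$ on $P^{(1)}$.*

*(ii) Suppose that $v\ge0$ and $v\ge Lz-A$ on $P$, where $L$ and $A$ are positive integers. Then $v\ge(L-1)z-(A-1)$ on $P^{(1)}$.*

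**Proof.** For (i), use the multipliers $1-1/(L-c)$ and $1/(L-c)$. They give $v-(c+1)z\ge(\rho-L)/(L-c)>-1$. For (ii), the multipliers $1/L$ and $1-1/L$ give $v-(L-1)z\ge-A+A/L>-A$. In both cases, rounding finishes the proof. ∎

**Proposition 3** *The rank of $(RC)$ is at most $m$.*

**Proof.** Starting from $U\ge0$, apply Lemma 2(i) $r$ times, using (5). Alternatively, starting from $U\ge Kz-(K-r)$, apply Lemma 2(ii) $K-r$ times. ∎

### 4.2 When do fewer rounds suffice?

If there are few customers with large demands, we can process the demands one binary digit at a time.

**Theorem 4** *If $|I|\le M$, the rank of $(RC)$ is at most $8M\log_2(1+m/M)$.*

**Proof.** If $m\le M$, then $m\le M\log_2(1+m/M)$ and Proposition 3 applies. Assume $m>M$, and put $k=\lceil\log_2(m/M)\rceil$. For $0\le l\le k$, let

$$v_l=\sum_{i\in I}\lfloor d_i/2^l\rfloor u_i,\qquad c_l=\max\{0,\lfloor r/2^l\rfloor-M\}.$$

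On $\mathcal L$ we have $v_l\ge0$, and $v_l\ge2v_{l+1}$ for $l<k$. Moreover, by (5),

$$v_l\ge \frac U{2^l}-M\ge\Big(\frac r{2^l}-M\Big)+\frac K{2^l}(z-1). \tag{6}$$

Thus Lemma 2(i) turns $v_l\ge cz$ into $v_l\ge(c+1)z$ whenever $0\le c<c_l$. If $c\ge c_l$, then $v_l\ge cz$ and $v_l\ge0$ already imply $v_l\ge c_lz$.

We first derive $v_k\ge c_kz$ in at most $3M$ rounds. There is nothing to do if $c_k=0$. Otherwise $r>2^kM\ge m$, so $K-r=m\le2^kM$. Put $L=\lfloor K/2^k\rfloor$, and note that $L\ge c_k+M$. Combining (6) with $v_k\ge0$ gives $v_k\ge Lz-2M$. At most $2M$ applications of Lemma 2(ii) yield $v_k\ge\max\{0,L-2M\}z$. At most $M$ applications of Lemma 2(i) then yield $v_k\ge c_kz$.

Next, $v_{l+1}\ge c_{l+1}z$ implies $v_l\ge2c_{l+1}z$, and $c_l-2c_{l+1}\le M+1$. Each digit therefore costs at most $M+1$ rounds.

Finally, $v_0=U$ and $r-c_0\le M$. At most $M$ further rounds, using (5), give $U\ge rz$. The total is at most $(M+1)k+4M\le8M\log_2(1+m/M)$. ∎

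For unit demands, a different saving comes from averaging over subsets of customers.

**Proposition 5** *For unit demands, the rank of $(RC)$ is at most $r+1-\lfloor r^2/4\rfloor/K$.*

**Proof.** We may assume $r\ge2$. Put $y=1-z$ and $u(S)=\sum_{i\in S}u_i$. Let $S\subseteq I$ have $qK+\rho$ elements, with $\rho\ge1$. On $\mathcal L$ we have $u(S)\ge\rho-Ky$ and $u(S)\ge0$. Hence, for every integer $L$ with $1\le L\le K$,

$$u(S)+Ly\ge\lceil\rho L/K\rceil\qquad\text{on }\mathcal L^{(1)}. \tag{7}$$

In particular, $u(S)+y\ge1$ on $\mathcal L^{(1)}$ whenever $|S|>qK$.

Now fix $L=\lfloor r/2\rfloor$, $\rho=r-L$ and $A=\lceil\rho L/K\rceil$. Then $1\le A\le L$.

*Claim:* For $0\le k\le L-A$, every $S\subseteq I$ of size $qK+\rho+k$ satisfies $u(S)+Ly\ge A+k$ on $\mathcal L^{(k+1)}$.

*Proof of Claim:* The case $k=0$ is (7). Assume the claim for some $k<L-A$. Let $p=qK+\rho+k$ and $|S|=p+1$. Summing over the subsets of $S$ of size $p$ gives

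$$p\,u(S)\ge(p+1)(A+k-Ly)\qquad\text{on }\mathcal L^{(k+1)}.$$

Suppose a point of $\mathcal L^{(k+1)}$ had $u(S)+Ly\le A+k$. Then $p\,u(S)\ge(p+1)u(S)$, so $u(S)=0$ and $y\ge1$. This contradicts $A+k<L$. Hence $u(S)+Ly>A+k$ throughout $\mathcal L^{(k+1)}$, and one rounding completes the induction.

Taking $k=L-A$ and using $U\ge u(S)$, we obtain $U\ge Lz$ after $L-A+1$ rounds. Another $r-L$ applications of Lemma 2(i) give $(RC)$. The total is $r+1-A$, and $\rho L=\lfloor r^2/4\rfloor$. ∎

## 5 Exact Ranks for Unit Demands

### 5.1 A knapsack with a switch

Suppose that one plant is full and another serves $r$ units. If the first plant closes, some of its customers can move into the spare capacity of the second. This situation contains enough of the problem to give our lower bounds.

For a nonempty set $S_0$ of customers and a positive integer $b$, define

$$\mathcal K=\operatorname{conv}\{x\in\{0,1\}^{S_0}\mid d\cdot x\le b\},\qquad Q=\{(x,z)\mid x\in\mathcal K,\ x_i\le z\le1\ \ \forall i\}.$$

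The integer points of $Q$ satisfy

$$d\cdot x\le bz. \tag{8}$$

The next two lemmas hold for arbitrary demands.

**Lemma 6** *Suppose that $I$ can be partitioned into a set $T$ of demand $r$ and $q$ sets of demand $K$. Suppose that one of the latter, $S$, contains $S_0$ and a disjoint set $S_1$ of demand $K-r-b$. Then the rank of $(RC)$ over $\mathcal L^*$, and hence over $\mathcal L$, is at least the rank of (8) over $Q$.*

**Proof.** We map $Q$ into $\mathcal L^*$. Open $q-1$ plants of $J$ and assign to them the sets of demand $K$ other than $S$. For two more plants of $J$, numbered 1 and 2, set

$$y_1=1-z,\qquad x_{i1}=1-z\quad(i\in S),$$

$$y_2=1,\qquad x_{i2}=\begin{cases}1&i\in T\\ z&i\in S_1\\ x_i&i\in S_0.\end{cases}$$

All other variables are zero. Constraints (2) hold because $x_i\le z$. The variables of plant 1 are a convex combination of serving $S$ and being closed. Those of plant 2 are a convex combination of integer assignments with load at most $r+(K-r-b)+b=K$. So the image lies in $\mathcal L^*$.

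The function $z$ of Section 3.2 agrees with the coordinate $z$, and $U=(r+b)z-d\cdot x$. Thus $(RC)$ becomes (8), and Lemma 1 applies. ∎

Fix $\zeta\in(0,1)$, and define

$$R_t=\{w\mid(\zeta w,\zeta)\in Q^{(t)}\},\qquad h(a)=\max_{x\in\mathcal K}a\cdot x.$$

The rank of (8) exceeds $t$ if some $w\in R_t$ has $d\cdot w>b$.

**Lemma 7** *Let $w\ge0$. Suppose that for every integer vector $a\ge0$ with $a\cdot w>h(a)$, there is a $w'\in R_t$ such that either*

*(i) $\zeta\,a\cdot(w'-w)\ge1$, or*

*(ii) $\zeta=\frac12$ and $\lfloor a\cdot w'\rfloor\ge a\cdot w+1$.*

*Then $w\in R_{t+1}$.*

**Proof.** Let $(a,\gamma)$ be integer, and let $\beta$ be the maximum of $a\cdot x+\gamma z$ over $Q^{(t)}$. We must show that $\zeta(a\cdot w+\gamma)\le\lfloor\beta\rfloor$.

By Lemma 1, $Q^{(t)}$ is closed under setting a coordinate $x_i$ to zero. Replacing the negative entries of $a$ by zero therefore leaves $\beta$ unchanged and does not decrease $a\cdot w$. So assume $a\ge0$.

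If $a\cdot w\le h(a)$, then $\zeta(a\cdot w+\gamma)\le\max\{0,h(a)+\gamma\}$. The righthand side is attained at an integer point of $Q$, so it is at most $\lfloor\beta\rfloor$.

Otherwise, take the given $w'$. In case (i), $\beta\ge\zeta(a\cdot w+\gamma)+1$. In case (ii), let $N=\lfloor a\cdot w'\rfloor+\gamma$. Then

$$\lfloor\beta\rfloor\ge\lfloor N/2\rfloor\ge(N-1)/2\ge(a\cdot w+\gamma)/2.\qquad∎$$

### 5.2 When is the rank exactly $m$?

**Theorem 8** *Suppose that all demands equal one and $(RC)$ is nontrivial.*

*(i) The rank of $(RC)$ exceeds $r(1-r/K)^2$. In particular, it equals $r$ if $K\ge2r^2$.*

*(ii) If $K>125(K-r)$, the rank of $(RC)$ equals $K-r$.*

Both conditions have the right order. By Proposition 5, the rank is smaller than $r$ when $K<\lfloor r^2/4\rfloor$. For $r$ near $K/2$, the same proposition gives about $7K/16$ rounds, so the constant 125 cannot be lowered to 2.

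**Example**

Let $K=1000$, with unit demands. The rank is 22 for $r=22$, and 7 for $r=993$. For $r=100$, it lies between 82 and 98. These statements hold for all $q\ge1$ and $|J|\ge q+1$.

For the rest of this section, $S_0$ consists of $n>b$ customers with unit demand. Then $\mathcal K=\{x\in[0,1]^n\mid\sum_i x_i\le b\}$. We prove two propositions and apply them with $n=K$ and $b=K-r$.

**Proposition 9** *The rank of (8) exceeds $(n-b)b^2/n^2$.*

**Proof.** Take $\zeta=b/n$ and $\theta_t=(1+1/(\zeta b))^{-t}$. We show by induction that $\theta_t\mathbf 1\in R_t$. This is clear for $t=0$.

Let $a\ge0$ be integer with $\theta_{t+1}a\cdot\mathbf 1>h(a)$. The vector equal to $\theta_{t+1}$ on the support of $a$, and zero elsewhere, is then outside $\mathcal K$. Hence $\theta_{t+1}a\cdot\mathbf 1\ge\theta_{t+1}|\operatorname{supp}a|>b$, and

$$\zeta(\theta_t-\theta_{t+1})\,a\cdot\mathbf 1=\theta_{t+1}\,a\cdot\mathbf 1/b>1.$$

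Lemma 7(i) completes the induction.

If $t\le(n-b)b^2/n^2$, then $\theta_t\ge e^{-(n-b)/n}>b/n$. The corresponding point violates (8). ∎

**Proposition 10** *If $n>125b$, the rank of (8) is at least $b$.*

**Proof.** Take $\zeta=\frac12$, so that $R_0=\{w\in[0,1]^n\mid\sum_i w_i\le2b\}$. We need a point of $R_{b-1}$ whose coordinate sum exceeds $b$. We first construct auxiliary points whose sum may fall by two in each round. We then use them to protect points whose sum falls by only one.

A *profile* is a concave nondecreasing function $f$ on $[0,\infty)$ with $0\le f(s)\le s$. It defines a vector $w^f$ with entries $f(i)-f(i-1)$ for $i=1,\dots,n$. We call $f$ *$t$-safe* if $w^f\in R_t$. By Lemma 1, all permutations of $w^f$ then lie in $R_t$. Every profile bounded by $2b$ is $0$-safe.

*Claim 1:* A profile $f$ is $(t+1)$-safe if, for every integer $s\le n$ with $f(s)>b$, some $t$-safe profile $g$ satisfies one of the following conditions.

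- (A) $g(s')\ge f(s')$ for all integers $0\le s'\le s$, and $g(s)\ge f(s)+2$.
- (B) $\lfloor g(s')\rfloor\ge f(s')$ for all integers $0\le s'\le s$, and $\lfloor g(s)\rfloor\ge f(s)+1$.

*Proof of Claim 1:* Let $a\ge0$ be integer, and put $s_l=|\{i\mid a_i\ge l\}|$ for $l\ge1$. Then

$$h(a)=\sum_l\min\{s_l,b\},\qquad a\cdot w^f\le\sum_l f(s_l).$$

So $a\cdot w^f>h(a)$ implies $f(s_1)>b$. Take the profile $g$ given for $s=s_1$. Ordering the entries of $w^g$ as those of $a$ gives a point $w'\in R_t$ with $a\cdot w'=\sum_l g(s_l)$. Condition (A) now implies Lemma 7(i), and condition (B) implies Lemma 7(ii).

*Claim 2:* For integers $0\le j<b$ and $0\le t\le b$, the profile

$$g_{j,t}(s)=\min\{s,\ j+\theta^t(s-j),\ 2b-2t\},\qquad\theta=\Big(1+\frac2{b-j}\Big)^{-1},$$

is $t$-safe.

*Proof of Claim 2:* The case $t=0$ is clear. The second term of the minimum is redundant for $s\le j$, and the first is redundant for $s\ge j$. Hence $g_{j,t}\ge g_{j,t+1}$.

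If $g_{j,t+1}(s)>b$, then $\theta^{t+1}(s-j)>b-j$. It follows that $\theta^t(s-j)>\theta^{t+1}(s-j)+2$, and so $g_{j,t}(s)\ge g_{j,t+1}(s)+2$. Condition (A) gives the induction step.

We now prepare the second family. Put $v_0=\lceil b/2\rceil$ and $N_0=16v_0$. Given $N_t$, write $N_t=k_tv_0+\rho_t$ with $0\le\rho_t<v_0$, and define

$$N_{t+1}=N_t+k_t+1,\qquad G_t(v)=k_tv+\max\{0,\ v-v_0+\rho_t\}.$$

The function $G_t$ is convex and vanishes at zero. Its slopes are $k_t$ and $k_t+1$, and $k_t\ge16$.

*Claim 3:* For integers $v\ge0$,

$$G_{t+1}(v)\ge G_t(v), \tag{9}$$
$$G_{t+1}(v)\ge G_t(v+1)\quad\text{if }v\ge v_0. \tag{10}$$

Moreover, $G_{b-1}(b)\le125b$.

*Proof of Claim 3:* Raising $N_t$ by one either raises $\rho_t$ by one, or replaces $(k_t,v_0-1)$ by $(k_t+1,0)$. Neither change decreases $G_t(v)$. This proves (9).

For $v\ge v_0$ we have $G_t(v)=N_t+(k_t+1)(v-v_0)$. Since $k_{t+1}\ge k_t$, the definition of $N_{t+1}$ gives (10).

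Finally, $N_{t+1}+v_0\le(1+1/v_0)(N_t+v_0)$. Hence $k_{b-1}+1\le17e^{(b-1)/v_0}<17e^2<126$, and the slopes of $G_{b-1}$ are at most 125.

For $0\le t\le b-1$, put $j_t=b-1-t$. Let $f_t$ be the piecewise linear function with

$$f_t(s)=s\quad(0\le s\le j_t),\qquad f_t\big(j_t+G_t(v)\big)=j_t+v\quad(v=0,\dots,b+1),$$

which is constant after reaching the value $2b-t$. It is a profile. Its increments consist of $j_t$ ones, followed by $b+1$ blocks, each having equal entries that sum to one.

*Claim 4:* The profile $f_t$ is $t$-safe for $0\le t\le b-1$.

*Proof of Claim 4:* This holds for $t=0$. Assume it for some $t\le b-2$. Write $f=f_{t+1}$ and $j=j_{t+1}=b-2-t$, so that $j_t=j+1$. Let $s$ be an integer with $f(s)>b$.

Suppose first that $f(s)\le2b-2t-2$. We verify (A) with $g=g_{j,t}$. Here $\theta^t=(1+2/(t+2))^{-t}>e^{-2}>1/8$. For $s'\ge j$ we have $f(s')\le j+(s'-j)/16$. Therefore $g\ge f$ on $[0,s]$. Also, $\mu=f(s)-j$ exceeds 2, and $s-j\ge16\mu$. Hence

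$$g(s)\ge\min\{j+2\mu,\ 2b-2t\}\ge f(s)+2.$$

Suppose next that $f(s)>2b-2t-2$. We verify (B) with $g=f_t$. For $s'\le j$, both profiles equal $s'$. For an integer $s'>j$, put $v=\lceil f(s')\rceil-j-1$. Then $0\le v\le b$ and $f(s')>j+v$. Since $s'$ is an integer,

$$s'\ge j+G_{t+1}(v)+1=j_t+G_{t+1}(v). \tag{11}$$

By (9), it follows that $f_t(s')\ge j_t+v=\lceil f(s')\rceil$.

At $s'=s$, the two lower bounds on $f(s)$ give $f(s)-j>\max\{t+2,\ b-t\}$. Hence $v\ge\max\{t+2,\ b-t\}\ge v_0$. Now (10) and (11) give

$$f_t(s)\ge j_t+v+1=\lceil f(s)\rceil+1.$$

This verifies (B), and Claim 4 follows from Claim 1.

Since $j_{b-1}=0$ and $n>125b\ge G_{b-1}(b)$, we have $f_{b-1}(n)>b$. Thus $R_{b-1}$ contains a point whose coordinate sum exceeds $b$. ∎

**Proof of Theorem 8.** With unit demands, Lemma 6 applies with $S_0=S$, $S_1=\emptyset$ and $b=K-r$. Propositions 9 and 10 give the lower bounds, and Proposition 3 gives the upper bounds. If $K\ge2r^2$, then $r(1-r/K)^2\ge r-2r^2/K\ge r-1$, so the rank is $r$. ∎

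## 6 The Problem with General Demands

We now show that the bound of Theorem 4 has the right order.

**Theorem 11** *Let $M\ge5$ and $1\le r<K$, and suppose that $m\le2^M$. There is an instance with two plants of capacity $K$, at most $M$ customers, and total demand $K+r$, in which $(RC)$ with $I=\mathcal M$ and $J=\mathcal N$ has rank at least*

$$10^{-8}\,M\log_2(1+m/M),$$

*even over $\mathcal L^*$.*

We have not tried to optimize the constant. The construction uses customers of several *types*. Given $n$ and a power of two $B$, there are $n$ *large* types with integer demands $\delta_1,\dots,\delta_n\in[B,2B)$. There are also *small* types with demands $1,2,4,\dots,2B$. Different types may have the same demand. Let $\Delta$ be the sum of the demands of all types, so that $\Delta<2(n+2)B$.

**Proposition 12** *Let $8\le B\le2^{n/2}$. Let $S_0$ contain four customers of each type, and let $b=2\Delta$. For a suitable choice of the $\delta_i$, the rank of (8) exceeds $\frac{n}{25600}\ln(B/8)$.*

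Appendix A proves this proposition.

**Proof of Theorem 11.** Suppose that $S_0$ has total demand $2b$, where $1\le b\le m$. Add three customers with demands $r$, $K-r-b$ and $r-b$, omitting any whose demand is zero. Let $T$ consist of the first and $S_1$ of the second, and let $S$ contain all customers outside $T$. Then $S$ has demand $K$, and Lemma 6 applies. It remains to choose $S_0$ with at most $M-3$ customers. Write $\Lambda=\log_2(1+m/M)$, and note that $\Lambda\le M$.

If $M<200$ or $m<64M$, then $M\Lambda\le\min\{2m,200M\}$. Take $2b$ customers of unit demand, where

$$b=\min\{m,\lfloor(M-3)/2\rfloor\}\ge\min\{m,M/6\}\ge M\Lambda/1200.$$

By Proposition 9, the rank exceeds $b/4$.

Otherwise, let $n=\lfloor M/10\rfloor$, so that $n\ge20$ and $n\ge M/11$. Let $B$ be the largest power of two not exceeding $\min\{2^{n/2},2m/M\}$, and use Proposition 12. We have

$$b<4(n+2)B\le MB/2\le m,\qquad |S_0|\le4(3n/2+2)\le M-3.$$

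Furthermore,

$$\log_2(B/8)>\min\{n/2-4,\ \log_2(m/M)-3\}\ge\Lambda/40.$$

The rank therefore exceeds $M\Lambda\ln2/(11\cdot25600\cdot40)$, which is more than $10^{-8}M\Lambda$. ∎

With indivisible demand, $(RC)$ need not even define a face, as an example of Leung and Magnanti shows. The largest ranks are nevertheless attained by facets.

**Corollary 13** *For every $M\ge200$, there is an instance with two plants and at most $M$ customers in which $(RC)$ is a facet of the integer hull and has rank $\Omega(M^2)$, even over $\mathcal L^*$.*

**Proof.** Take $n=\lfloor M/10\rfloor$ and $B=2^{\lfloor n/2\rfloor}$ in Proposition 12. Use six customers of each type, at most $9n+12\le M$ in all. Put $K=4\Delta$, so that $r=2\Delta$. Let $T$ contain two customers of each type, and let $S=S_0$ contain the rest. Lemma 6 gives the rank bound.

The integer hull is full-dimensional, since no demand exceeds $K$. Suppose that

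$$\sum_{i,j}\alpha_{ij}x_{ij}+\beta_1y_1+\beta_2y_2=\alpha_0$$

holds at every integer point where $(RC)$ is tight. These points include the solutions that serve all customers, and those that open one plant and fill it.

Assign three customers of each type to each plant. Any one customer can then change plants, so $\alpha_{i1}=\alpha_{i2}$. Call this value $\alpha_i$.

Next, open only plant 1 and give it four customers of each type. Exchanges within a type show that $\alpha_i$ depends only on the type. We may also exchange two customers of a small type for one of the next small type. We may exchange a large customer for the small customers in the binary expansion of its demand. Hence $\alpha_i=\lambda d_i$ for some $\lambda$.

Finally, $\lambda K+\beta_1=\lambda K+\beta_2=\lambda(K+r)+\beta_1+\beta_2=\alpha_0$. So $\beta_1=\beta_2=-\lambda r$ and $\alpha_0=\lambda(K-r)$. The equation is a multiple of the equality form of $(RC)$, which is therefore a facet. ∎

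These instances have at most $2M+2$ variables. By the bound of Del Pia [2026], no polytope in a cube of that dimension has rank of larger order.

## 7 The Vertex Packing Formulation

For unit demands, Leung and Magnanti also divide each plant into $K$ units. The variable $x_{ijk}$ assigns customer $i$ to unit $k$ of plant $j$. The relaxation $\mathcal V$ consists of $x\ge0$, $0\le y\le1$ and the clique constraints

$$\sum_{j,k}x_{ijk}\le1,\qquad\sum_i x_{ijk}\le y_j,\qquad\sum_kx_{ijk}\le y_j.$$

We read $(RC)$ in this space by substituting $x_{ij}=\sum_kx_{ijk}$. The additional variables allow many more cuts, but they reduce the rank by less than a factor of three.

**Theorem 14** *For unit demands and nontrivial $(RC)$,*

$$m/3<\text{rank over }\mathcal V\le\text{rank over }\mathcal L\le m.$$

**Proof.** The substitution maps $\mathcal V$ into $\mathcal L$, so Lemma 1 and Proposition 3 give the last two inequalities.

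For the first, fill $q-1$ plants of $J$ permanently with customers of $I$. Choose two more plants of $J$, numbered 1 and 2, and set $y_1=1$ and $y_2=y$. Fix $K-2m$ customers on distinct units of plant 1. Assign another $r-m$ customers to distinct units of plant 2, each at level $y$.

There remain $3m$ customers of $I$ and at least $2m$ free units in each of the two plants. Keep $2m$ units in each, and call their variables $\xi_{ik}$ in plant 1 and $\eta_{ik}$ in plant 2. Set all other variables to zero. This defines an integral affine map into $\mathcal V$ from the polytope $V$ given by $\xi,\eta\ge0$, $0\le y\le1$ and

$$\sum_k(\xi_{ik}+\eta_{ik})\le1,\quad\sum_i\xi_{ik}\le1,\quad\sum_i\eta_{ik}\le y,\quad\sum_k\eta_{ik}\le y.$$

Under this map, $(RC)$ becomes $\sum_{i,k}(\xi_{ik}+\eta_{ik})\le2m+my$.

For $0\le\theta\le1$, let $p(\theta)$ be the point with

$$y=\tfrac12,\qquad\xi_{ik}=\frac1{3m},\qquad\eta_{ik}=\frac\theta{6m}.$$

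It lies in $V$, and it violates the inequality when $\theta>\frac12$. For a set $E$ of pairs $(i,k)$, let $p(\theta,E)$ be obtained by setting $\eta$ to zero outside $E$.

*Claim 1:* If $\theta|E|\le3m^2$, then $p(\theta,E)$ lies in the integer hull of $V$.

*Proof of Claim 1:* At this point, the numbers $2\sum_k\eta_{ik}$ are at most $\frac23$ and have sum at most $m$. Increase them to numbers $\omega_i\le\frac23$ with sum $m$. Then $p(\theta,E)$ is the midpoint of the two points

$$y'=1,\quad\eta'=2\eta,\quad\xi'_{ik}=\frac{1-\omega_i}{2m};\qquad\qquad y''=0,\quad\eta''=0,\quad\xi''_{ik}=\frac{1/3+\omega_i}{2m}.$$

Both lie in $V$. The faces $y=0$ and $y=1$ of $V$ are bipartite matching polytopes and hence integral. This proves the claim.

*Claim 2:* For $\theta_t=(1+2/m)^{-t}$, we have $p(\theta_t)\in V^{(t)}$.

*Proof of Claim 2:* Assume this for $t$, and consider the cut of $V^{(t)}$ with integer normal $a$. As in Lemma 7, we may assume that the coefficients of $\eta$ are nonnegative. Let $E$ be their support.

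If $\theta_{t+1}|E|\le3m^2$, then $p(\theta_{t+1},E)$ satisfies the cut by Claim 1, and so does $p(\theta_{t+1})$. Otherwise,

$$a\cdot p(\theta_t)-a\cdot p(\theta_{t+1})\ge\frac{2\theta_{t+1}}m\cdot\frac{|E|}{6m}>1,$$

and again $p(\theta_{t+1})$ satisfies the cut.

For $t\le m/3$ we have $\theta_t\ge e^{-2/3}>\frac12$. The theorem now follows from Lemma 1. ∎

## 8 Conclusion

The one-step construction for $r=1$ has no extension of bounded depth to all residual capacity inequalities. For unit demands, the elementary constructions are within a factor of three of optimal in both formulations. In the standard formulation they are exactly optimal in the two ranges of Theorem 8. For general demands with $m\le2^M$, bit scaling is optimal in the worst case up to a constant factor.

Some questions remain. We have not determined the exact rank for unit demands between the two ranges, or whether it depends there on $q$ and $|J|$. We do not know the exact rank in the vertex packing formulation. Finally, the demands in Proposition 12 are chosen at random, and an explicit choice would be of interest.

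## Appendix A

This appendix proves Proposition 12. The plan is that of Rothvoß and Sanità [2017]. We give a full proof because we need every size of $B$, and because the repeated types simplify the knapsack estimate. Let $\|\alpha\|$ denote the distance from $\alpha$ to the nearest integer.

**Proposition 15** *If $8\le B\le2^{n/2}$, the $\delta_i$ can be chosen so that*

$$\sum_{i=1}^n\Big\|\frac{A\delta_i}{\delta_p}\Big\|\ge\frac n{800}\qquad\text{for all }p\text{ and all integers }1\le A\le B/400. \tag{12}$$

**Proof.** Choose the $\delta_i$ independently and uniformly from the integers in $[B,2B)$. Fix $p$ and $A$, and condition on $\delta_p$. Then $\lambda=A/\delta_p$ satisfies $1/(2B)<\lambda\le1/400$.

For $i\ne p$, the possible values of $\lambda\delta_i$ form a progression with $B$ terms and step $\lambda$. At most $\lambda B+2$ integers are within $1/200$ of one of its terms. Each such integer is that close to at most $1/(100\lambda)+1$ terms. Hence

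$$\Pr\Big[\|\lambda\delta_i\|\le\frac1{200}\Big]\le\Big(1+\frac2{\lambda B}\Big)\Big(\frac1{100}+\lambda\Big)\le\frac1{16}.$$

The probability that this event occurs for at least half of the indices $i\ne p$ is at most $2^{n-1}16^{-(n-1)/2}=2^{1-n}$. There are at most $nB/400$ pairs $(p,A)$, and $2^{1-n}nB/400<1$. So for some choice of the $\delta_i$, every sum in (12) is at least $(n-1)/400\ge n/800$. ∎

Fix such a choice, and let $S_0$ and $b$ be as in Proposition 12.

**Proposition 16** *Let $1/(8B)\le\varepsilon\le1/64$. Let $a\ge0$ be an integer vector with coordinate sum $\sigma$. If $(\frac12+\varepsilon)\sigma>h(a)$, then $\varepsilon\sigma\ge n/12800$.*

**Proof.** For each type $\tau$, let $\delta_\tau$ be its demand and let $A_\tau$ be the sum of $a$ over its four customers. A *relation* is an integer vector $\chi$, indexed by the types, with $|\chi_\tau|\le2$ and $\sum_\tau\delta_\tau\chi_\tau=0$. Let $W$ be the maximum of $A\cdot\chi$ over all relations. By symmetry, $|A\cdot\chi|\le W$ for every relation.

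Given a relation, choose $2+\chi_\tau$ customers of each type at random. Their total demand is $b$, and their expected value under $a$ is $\sigma/2+A\cdot\chi/4$. Thus $h(a)\ge\sigma/2+W/4$, and

$$W<4\varepsilon\sigma. \tag{13}$$

For an integer $0\le v<4B$, let $\psi(v)$ be the sum of $A_\tau$ over the small types in the binary expansion of $v$. Put $\lambda=\psi(2B)/(2B)$.

*Claim 1:* $|\psi(v)-\lambda v|\le W$ for $0\le v<4B$.

*Proof of Claim 1:* Put $\omega(v)=\psi(v)-\lambda v$. For $v<2B$ we have $\omega(v+2B)=\omega(v)$, so $|\omega|$ attains its maximum at some $v<2B$. Twice the expansion of this $v$, minus the expansion of $2v$, is a relation. Hence $2|\omega(v)|\le|\omega(2v)|+W\le|\omega(v)|+W$.

Order the large types so that $A_i/\delta_i$ is nonincreasing. Let $p$ be the first index for which $\delta_1+\dots+\delta_p$ is at least half of $\delta_1+\dots+\delta_n$. Put

$$\mu=A_p/\delta_p,\qquad E=\sum_{i=1}^n|A_i-\mu\delta_i|.$$

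*Claim 2:* $|\mu-\lambda|\,\delta_p\le2W$ and $E\le4W$.

*Proof of Claim 2:* Type $p$ minus the binary expansion of $\delta_p$ is a relation. So $|A_p-\psi(\delta_p)|\le W$, and Claim 1 gives the first inequality.

Let $v=\sum_{i<p}\delta_i-\sum_{i>p}\delta_i$. By the choice of $p$, we have $|v|\le\delta_p$. Form a relation with $+1$ on the large types before $p$, with $-1$ on those after $p$, and with $-\operatorname{sgn}(v)$ on the binary expansion of $|v|$. Its value is $E+\mu v-\operatorname{sgn}(v)\psi(|v|)$. Therefore

$$E\le W+\big|\psi(|v|)-\lambda|v|\big|+|\lambda-\mu|\,|v|\le4W.$$

We finish by considering the integer $A_p$.

If $A_p=0$, then $\mu=0$, and the large types contribute $E\le4W$ to $\sigma$. Also $\lambda B\le\lambda\delta_p\le2W$, so the small types contribute $\psi(4B-1)\le W+4B\lambda\le9W$. By (13), $\sigma\le13W<52\varepsilon\sigma\le\sigma$, which is impossible.

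If $1\le A_p\le B/400$, then (12) gives $E\ge n/800$. By (13) and Claim 2, $\varepsilon\sigma>E/16\ge n/12800$.

If $A_p>B/400$, then $\mu>1/800$, and $\sigma\ge\mu(\delta_1+\dots+\delta_p)\ge nB/1600$. Since $\varepsilon\ge1/(8B)$, again $\varepsilon\sigma\ge n/12800$. ∎

**Proof of Proposition 12.** Take $\zeta=\frac12$, and put

$$\kappa=\frac{25600}n,\qquad\varepsilon_t=\frac{(1+\kappa)^{-t}}{64},\qquad w_t=\big(\tfrac12+\varepsilon_t\big)\mathbf 1.$$

The point $\frac12\mathbf 1$ lies in $\mathcal K$, since it is the average of the selections with two customers of each type. As $\mathcal K$ is closed under decreasing coordinates towards zero, $w_0\in R_0$.

Suppose that $w_t\in R_t$ and $\varepsilon_{t+1}\ge1/(8B)$. If $a\ge0$ is integer and $a\cdot w_{t+1}>h(a)$, then Proposition 16 gives

$$\tfrac12\,a\cdot(w_t-w_{t+1})=\tfrac12\kappa\,\varepsilon_{t+1}\,a\cdot\mathbf 1\ge1.$$

So $w_{t+1}\in R_{t+1}$ by Lemma 7(i).

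Since $\varepsilon_t\ge e^{-\kappa t}/64$, we have $w_t\in R_t$ for all $t\le\ln(B/8)/\kappa$. Each of these points has $d\cdot w_t>b$. The rank of (8) therefore exceeds $\frac n{25600}\ln(B/8)$. ∎
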